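\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\renewcommand{\epsilon}{\varepsilon}
\def\DBS{\operatorname{DBSCAN}}
\def\HDBS{\operatorname{HDBSCAN}}
\def\KL{\operatorname{KL}}
\def\inj{\operatorname{inj}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{The adaptive query complexity of connectedness of images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Testing with membership queries whether the positive region of a Boolean function on a grid is connected is a basic problem about geometric concepts. For adaptive testers in the plane, the known bounds are $\Omega(\epsilon^{-1})$ and $O(\epsilon^{-3/2}\sqrt{\log\epsilon^{-1}})$.

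We prove that $O(\epsilon^{-1})$ queries do not suffice, even for adaptive testers with two-sided error. In every fixed dimension $d\geq3$ the query complexity is exactly $\Theta(\epsilon^{-1}\log\epsilon^{-1})$. In the plane it lies between $\Omega(\epsilon^{-1}\log\epsilon^{-1}/\log\log\epsilon^{-1})$ and $O(\epsilon^{-1}\log\epsilon^{-1})$.

Our tester ignores the interiors of clusters at every scale. The planar lower bound uses such interiors to hide components of many sizes in the same area.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a subset of the grid $\{0,\ldots,n-1\}^d$, regarded as the black pixels of an image or as the positive region of a classifier. A \emph{membership query} asks whether a given point belongs to $X$. A \emph{tester} for a class of sets uses such queries to decide whether $X$ is in the class or differs from each of its members on at least an $\epsilon$ fraction of the grid. Testing is a relaxation of learning, and lets one reject a hypothesis class before trying to learn with it \cite{GGR}. We consider the class of connected sets, that is, the hypothesis that the positive region is a single cluster. The cost of learning this class grows with $n$, but the cost of testing it does not.

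The problem was introduced, for $d=2$, by Raskhodnikova \cite{Ras}, who gave a tester with $O(\epsilon^{-2}\log^2\epsilon^{-1})$ queries. One logarithm was removed in \cite{BRY}. Berman, Murzabulatov, Raskhodnikova and Ristache \cite{BMRR} obtained the best bound to date, $O(\epsilon^{-3/2}\sqrt{\log\epsilon^{-1}})$, and point out that the query complexity is unresolved after two decades. They also prove a lower bound of $\Omega(\epsilon^{-1}\log\epsilon^{-1})$ for testers that are both nonadaptive and one-sided. For adaptive testers we know of no earlier lower bound beyond the trivial $\Omega(\epsilon^{-1})$, which is the true complexity for half-planes and for planar convex sets \cite{BMR}.

For graphs given by adjacency lists, Palit, Pallavoor, Raskhodnikova and Varma \cite{PPRV} recently showed that a logarithmic factor is necessary. This does not transfer to images. A tester for images knows the geometry of the grid, so it can jump ahead along a path, or enclose a component without walking through it.

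In this article we determine the adaptive query complexity. For every fixed $d\geq3$ it is
\[
\Theta\Big(\frac1\epsilon\log\frac1\epsilon\Big),
\]
see Theorems \ref{thm:upper} and \ref{thm:space}. For $d=2$ the same upper bound holds and every tester needs
\[
\Omega\Big(\frac1\epsilon\cdot\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)
\]
queries, see Theorem \ref{thm:plane}. The tester has one-sided error, whereas the lower bounds allow two-sided error.

We build on an idea of Garcia-Pulido and Samardzhiev \cite{GS}. They recover the $\HDBS^*$ hierarchy of a dataset by covering it with cubes at increasing scales and, at each scale, retaining from each cluster only a layer of cubes along its boundary. The interior can be removed because it has no effect on later merges. In Section \ref{sec:upper} we turn this into a tester. It separates a cluster from the rest of the image by walking through the surrounding layer of cubes, and it needs only the surface of each of these cubes to do so.

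The main part of the article concerns lower bounds. In Section \ref{sec:box} we reduce them to finding one random connected image that imitates disconnected images with components of many different sizes. In three dimensions, where wires can cross, random permutations provide such an image (see Section \ref{sec:space}). In the plane the same area must serve every size without any crossings. For this we repeatedly replace small pieces of a plane graph by large pieces that make the same connections between their boundary vertices. The interior of each new piece is then free to imitate many small components (see Section \ref{sec:plane}).

Several other ideas come from earlier work. Searching for small components from random starting points is due to Goldreich and Ron \cite{GR}. Expressing a connection cost through the numbers of clusters at all scales is from \cite{CRT,CS}. Querying only the boundaries of cells, and the distribution of our random search budget, appear in \cite{BMRR}. Lemma \ref{lem:moments} is a statement of bounded indistinguishability in the sense of \cite{BIVW}, and Lemma \ref{lem:urn} is a pointwise form of the familiar fact that a bias of $k$ is hard to detect among $k^2$ random bits.

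\section{Images and testers}\label{sec:defs}

We fix $d\geq2$, and all implicit constants depend only on $d$ unless stated otherwise. Elements of $\Z^d$ are \emph{pixels}, and two pixels are \emph{neighbours} if their $l_1$ distance is $1$. Paths and components are taken with respect to this relation. A set is \emph{$*$-connected} if it is connected when pixels at $l_\infty$ distance $1$ are joined. We write $(x)_s=x(x-1)\cdots(x-s+1)$.

\begin{defn}
An \emph{image} is a subset $X$ of $V=\{0,\ldots,n-1\}^d$. Its pixels are \emph{black} and all other pixels of $\Z^d$ are \emph{white}. Let $\Delta(X)$ be the least number of pixels of $V$ that must be changed to make $X$ connected, where the empty set counts as connected. We say that $X$ is \emph{$\epsilon$-far} if $\Delta(X)\geq\epsilon n^d$.

An \emph{$\epsilon$-tester} is a randomised algorithm that adaptively queries the colours of pixels, accepts every connected image with probability at least $2/3$ and rejects every $\epsilon$-far image with probability at least $2/3$. It is \emph{one-sided} if it never rejects a connected image.
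\end{defn}

In the language of \cite{GS}, the components of $X$ are its $\DBS^*$ clusters for radius $1$ when every point is a core point.

\begin{obs}\label{obs:far}
An image with at least $1+2d\epsilon n^d$ components is $\epsilon$-far.
\end{obs}

\begin{proof}
Changing one pixel lowers the number of components by less than $2d$.
\end{proof}

We use two known geometric results.

\begin{lem}[{\cite[Lemma 2]{Timar}}]\label{lem:timar}
Let $U\subset\Z^d$ be connected and let $D$ be a component of $\Z^d\setminus U$. The elements of $D$ with a neighbour in $U$ form a $*$-connected set.
\end{lem}

\begin{lem}[\cite{FOP}]\label{lem:book}
Every planar bipartite graph can be drawn without crossings so that its vertices lie on a line and each edge lies on one side of that line.
\end{lem}

\section{Testing connectedness using cluster boundaries}\label{sec:upper}

In this section we construct the tester against which our lower bounds are measured. Fix an image $X$ and a black pixel $z$. A set of queried pixels is a \emph{certificate} if it contains a black pixel $y$ such that every path from $y$ to $z$ meets a queried white pixel. A connected image has no certificate.

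\begin{defn}
For $j\geq0$, a \emph{cube of level $j$} is a set $S=2^jb+\{0,\ldots,2^j-1\}^d$ with $b\in\Z^d$. We identify $S$ with $b$ when speaking of paths of cubes, and measure the \emph{distance} between cubes of one level by the $l_\infty$ distance of these indices. Let $S^r$ be the set of cubes within distance $r$ of $S$, and let $S_j(x)$ be the cube of level $j$ containing $x$. The \emph{boundary} $\partial S$ consists of the pixels of $S$ with a neighbour outside $S$. We say that $S$ is \emph{marked} if $\partial S\cap X\neq\emptyset$.
\end{defn}

\subsection{Clustering an image at every scale}

The following clusters are used only in the analysis. A cluster containing $z$ is called the \emph{root}.

\begin{defn}
Let $\G_{-1}$ be the set of components of $X$. For $j\geq0$, obtain $\G_j$ from $\G_{j-1}$ as follows. First discard every non-root cluster with fewer than $2^j$ pixels. Then, for as long as possible, merge two clusters that meet cubes of level $j$ at distance at most $3$. Set $X_j=\bigcup\G_j$ and $g_j=|\G_j|-1$.
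\end{defn}

\begin{lem}\label{lem:repair}
$\Delta(X)\leq 8d\sum_{j\geq-1}2^jg_j$.
\end{lem}

\begin{proof}
With each merge at level $j$ associate a path in $V$ of at most $4d2^j$ pixels between the two clusters. A discard at level $j$ removes fewer than $2^j$ pixels. There are at most $g_{j-1}$ merges and discards at level $j$, and only the root remains once $2^j\geq n$. This last cluster, together with the paths of the merges that formed it, is connected. It differs from $X$ in at most $\sum_{j\geq0}4d2^jg_{j-1}$ pixels.
\end{proof}

To \emph{inspect} a cube $S$ of level $j$, we query $\partial S$. If it contains a black pixel, we run a breadth first search of $X$ from one such pixel, until it has found $2^j$ black pixels or exhausted a component. Since $d\geq2$, this takes $O(2^{j(d-1)})$ queries.

\begin{obs}\label{obs:inspect}
Let $S$ be a cube of level $j$ with $z\notin S$ and $\partial S\cap X_j=\emptyset$. If $S$ has been inspected and some black pixel of $S$ has been queried, then the queries form a certificate.
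\end{obs}

\begin{proof}
If $\partial S$ is white, it separates that pixel from $z$. Otherwise the inspection searches from a pixel of $X\setminus X_j$. Its component has fewer than $2^j$ pixels and does not contain $z$, so the search queries all the white pixels around it.
\end{proof}

\subsection{Searching along boundaries}

Call $S$ a \emph{border cube} if it is unmarked and $S^1$ contains a marked cube. To \emph{trace} from $S$, we run a breadth first search that starts at $S$ and moves to border cubes at distance $1$. On visiting a cube $T$ it inspects all cubes of $T^2$, which determines the border cubes in $T^1$.

\begin{defn}
The \emph{search from $x\in\Z^d$} runs the following processes, which take turns to make one query each.
\begin{enumerate}
\item If $x$ is black, explore its component by breadth first search.
\item For $j=0,1,2,\ldots$, inspect every cube of $S_j(x)^1$ and query $2^{j(d-1)}$ independent uniform pixels of $S_j(x)$. Let $j_0$ be the first level at which one of these cubes is marked.
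\item Once $j_0$ is known, trace from $S_{j_0}(x)$.
\item Once $j_0$ is known, trace from $S_{j_0+1}(x)$.
\end{enumerate}
Let $\tau(x)\in[1,\infty]$ be the number of queries made until they form a certificate.
\end{defn}

We first check that one connected piece of the layer around a cluster suffices for a separation.

\begin{lem}\label{lem:layer}
Let $\M$ be a non-empty set of cubes of one level, let $\LL$ be the set of cubes at distance exactly $1$ from $\M$, and let $T_0\notin\M\cup\LL$. There are a $*$-component $\Lambda$ of $\LL$ and a cube $S'\in\M$ at distance $1$ from $\Lambda$ such that every path of cubes from $S'$ to $T_0$ meets $\Lambda$.
\end{lem}

\begin{proof}
Let $U$ be the component of $T_0$ in the complement of $\M\cup\LL$, let $D$ be a component of the complement of $U$, and let $I$ be the set of cubes of $D$ with a neighbour in $U$. Then $\emptyset\neq I\subset\LL$, and by Lemma \ref{lem:timar} $I$ lies in one $*$-component $\Lambda$ of $\LL$. Choose $S'\in\M$ at distance $1$ from a cube of $I$. The set $(S')^1$ is connected, misses $U$ and meets $D$. Hence $S'\in D$, and every path from $S'$ to $T_0$ meets $I$.
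\end{proof}

\begin{prop}\label{prop:harmonic}
Let $V'=\{-n,\ldots,2n-1\}^d$. Then $\sum_{x\in V'}\EE[1/\tau(x)]=\Omega(\Delta(X))$.
\end{prop}

\begin{proof}
If $x$ lies in a non-root component $C$, process (1) gives $\tau(x)=O(|C|)$. Thus the sum is $\Omega(g_{-1})$. By Lemma \ref{lem:repair}, it now suffices to find random weights $w_j(x)\geq0$, for $j\geq0$, with
\begin{equation}\label{eqn:weights}
\sum_{x\in V'}\EE\,w_j(x)=\Omega(2^jg_j)\qquad\text{and}\qquad\sum_{j\geq0}w_j(x)=O(1/\tau(x)).
\end{equation}
Fix $j$ and a non-root cluster $C\in\G_j$. Put $K=2^{j(d-1)}$ and let $\M$ be the set of cubes $S$ of level $j$ with $\partial S\cap C\neq\emptyset$. A cube within distance $3$ of a cube meeting $C$ meets no other cluster of $\G_j$. If it is not in $\M$, it therefore satisfies the hypothesis of Observation \ref{obs:inspect}.

First suppose that $\M=\emptyset$. For $x$ in a cube $S$ meeting $C$, set $w_j(x)=1/K$ if one of the random pixels of level $j$ in process (2) lies in $C$. In that event $\tau(x)=O(K)$ by Observation \ref{obs:inspect}. The event has probability at least $\frac12\min\{1,2^{-j}|C\cap S|\}$. Since $|C|\geq2^j$, the expected total weight is at least $\frac12\sum_S\min\{2^j,|C\cap S|\}\geq2^{j-1}$.

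Now suppose that $\M\neq\emptyset$, and apply Lemma \ref{lem:layer} with $T_0=S_j(z)$. We claim that a trace from any cube of $\Lambda$ yields a certificate within $O(|\Lambda|K)$ queries. While it visits cubes of $\Lambda$, it inspects only cubes within distance $3$ of $\M$. If one of these is marked but not in $\M$, Observation \ref{obs:inspect} applies. Otherwise the trace visits exactly $\Lambda$, finds that the boundaries of these cubes are white, and queries a black pixel of $\partial S'$. Any path from this pixel to $z$ enters a cube of $\Lambda$, and does so through its boundary. This proves the claim.

Call $x\in S$ \emph{central} if $j\leq1$, or if all cubes of $S_{j-2}(x)^1$ lie in $S$. At least a $2^{-d}$ fraction of $S$ is central. Set $w_j(x)=1/(|\Lambda|K)$ for the central pixels of each $S\in\Lambda$, so that the total weight is at least $2^{j-d}$. For such an $x$ we have $j_0\leq j$, because $S^1$ meets $\M$. If $j\in\{j_0,j_0+1\}$, the claim gives $\tau(x)=O(1/w_j(x))$. If $j_0\leq j-2$, then process (2) queries a black pixel of $S$ and later inspects $S$, so $\tau(x)=O(K)$.

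All other weights are $0$. The weights for $C$ lie within distance $1$ of cubes meeting $C$, so different clusters of $\G_j$ use different cubes. These cubes lie in $V'$, since $g_j\geq1$ forces $4\cdot2^j<n$. This gives the first part of \eqref{eqn:weights}. For the second, fix $x$. Apart from at most two levels, at which $w_j(x)=O(1/\tau(x))$, every level of positive weight satisfies $w_j(x)\leq2^{-j(d-1)}=O(1/\tau(x))$. These terms are bounded by a geometric series.
\end{proof}

\begin{thm}\label{thm:upper}
For every $d\geq2$, every $n$ and every $\epsilon\leq1/2$, there is a one-sided $\epsilon$-tester that makes $O(\epsilon^{-1}\log\epsilon^{-1})$ queries.
\end{thm}

\begin{proof}
Query $\lceil3/\epsilon\rceil$ uniform pixels. Accept if all are white, and otherwise let $z$ be a black one. An $\epsilon$-far image has $|X|\geq\epsilon n^d$, so it is accepted here with probability at most $e^{-3}$.

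By Proposition \ref{prop:harmonic} there is $c=c(d)>0$ such that $\EE[1/\tau(x)]\geq2c\epsilon$ whenever $X$ is $\epsilon$-far and $x$ is uniform in $V'$. A \emph{trial} chooses such an $x$ and an independent budget $b\in\{1,\ldots,\lceil1/(c\epsilon)\rceil\}$ with $\Pr[b\geq t]=1/t$, and runs the search from $x$ for $b$ queries. It makes $O(\log\epsilon^{-1})$ queries in expectation. On an $\epsilon$-far image it finds a certificate with probability at least $\EE[1/\tau(x)]-c\epsilon\geq c\epsilon$.

Run $\lceil3/(c\epsilon)\rceil$ trials and reject if and only if a certificate is found, except that we accept at once if the sum of the budgets exceeds $20$ times its expectation. An $\epsilon$-far image is accepted with probability at most $2e^{-3}+1/20<1/3$.
\end{proof}

\section{Lower bounds relative to a single box}\label{sec:box}

The logarithm in Theorem \ref{thm:upper} is the price of not knowing how long a search should be. In this section we give a condition under which every tester must pay it. A \emph{box} is a set $B=\prod_{j=1}^d\{0,\ldots,s_j-1\}$. If $A$ is a set of leaves of a decision tree that queries pixels of $B$, we write $\mu(A)$ for the probability that an image with law $\mu$ leads to $A$.

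\begin{defn}\label{defn:family}
Let $c>0$. A \emph{$c$-family with $m$ scales} on $B$ consists of distributions $\mu,\mu_1,\ldots,\mu_m$ on subsets of $B$ containing the origin, and positive integers $L_1,\ldots,L_m\leq|B|$, any two of which differ by a factor of at least $2$, such that
\begin{enumerate}
\item an image drawn from $\mu$ is connected;
\item an image drawn from $\mu_i$ has at least $1+c|B|/L_i$ components;
\item $\mu_i(A)\leq4\mu(A)+1/|B|$ for every set $A$ of leaves of a decision tree of depth at most $L_i$.
\end{enumerate}
\end{defn}

Notice that (3) does not require $\mu_i$ and $\mu$ to be close. It only requires that whatever a short search sees under $\mu_i$ is not much rarer under $\mu$.

\begin{prop}\label{prop:box}
Let $\epsilon$ be sufficiently small in terms of $c$ and $d$, and let $n\geq1/\epsilon$. If there is a $c$-family with $m$ scales on a box with $|B|\leq\epsilon^{-1/4}$, then every $\epsilon$-tester makes $\Omega(m/\epsilon)$ queries. The implicit constant depends only on $c$ and $d$.
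\end{prop}

\begin{proof}
Colour black every pixel of $V$ having some coordinate $x_j$ divisible by $s_j+3$. These walls are connected, and divide $V$ into at least $n^d/(8^d|B|)$ complete cells. In each complete cell place a copy of $B$ at offset $(2,\ldots,2)$ and colour black the pixel at offset $(1,2,\ldots,2)$. All other pixels outside the copies are white. Each copy is thus attached to the walls through its origin only.

Let $P$ be the experiment in which the copies are filled independently according to $\mu$. The resulting image is connected. Put $p_i=c_1\epsilon L_i$ with $c_1=4d8^d/c$, so that $p_i\leq1/2$. Let $P_i$ be the experiment in which each copy is independently filled according to $\mu_i$ with probability $p_i$, and according to $\mu$ otherwise. The expected number of copies of the first kind is at least $p_in^d/(8^d|B|)=\Omega(\epsilon^{-3/4})$. With probability $1-o(1)$ there are at least half as many, and then the image is $\epsilon$-far by (2) and Observation \ref{obs:far}.

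Consider a tester making at most $Q$ queries, and write $P$ and $P_i$ also for the laws of its transcript, including its coins. Their total variation distance is at least $1/4$, so $\KL(P\|P_i)\geq1/8$ by Pinsker's inequality.

For a copy $R$, let $q_R$ be the number of queries in $R$. Let $\rho_R$ be the probability of their answers under $\mu_i$ divided by their probability under $\mu$, and put $Y_R=\min\{\rho_R,4\}$. The likelihood ratio $P_i/P$ of a transcript is $\prod_R(1-p_i+p_i\rho_R)$, and $Y_R=1$ when $q_R=0$. Since $-\ln(1+t)\leq-t+t^2$ for $t\geq-1/2$,
\begin{equation}\label{eqn:kl}
\KL(P\|P_i)\leq p_i\sum_R\EE_P[1-Y_R]+9p_i^2Q.
\end{equation}

Fix the coins and the contents of all copies other than $R$. The tester becomes a decision tree on $R$, and $Y_R=1$ if this tree makes no query. Otherwise truncate it at depth $L_i$. Let $A_0$ be the set of leaves at which it would have continued, and let $A_1$ be the set of other leaves whose probability under $\mu_i$ exceeds $4$ times that under $\mu$. By (3), the conditional expectation of $Y_R$ is at least
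\[
1-\mu_i(A_0)-\big(\mu_i(A_1)-4\mu(A_1)\big)\geq1-4\mu(A_0)-2/|B|.
\]
Consequently $\EE_P[1-Y_R]\leq4P(q_R>L_i)+2P(q_R>0)/|B|$.

The $L_i$ smaller than $q_R$ sum to at most $2q_R$. Moreover $\sum_iL_i\leq2|B|$ and $\sum_iL_i^2\leq2|B|^2$. Summing \eqref{eqn:kl} over $i$ therefore gives
\[
\frac m8\leq8c_1\epsilon Q+4c_1\epsilon Q+18c_1^2\epsilon^2|B|^2Q=O(\epsilon Q).\qedhere
\]
\end{proof}

\section{Hiding components in three dimensions using permutations}\label{sec:space}

In this section $d\geq3$ and $w$ is a large power of $2$. Let $B$ be the box with sides $2w,2w,3,1,\ldots,1$, so that $|B|=12w^2$. We omit all coordinates after the third.

\begin{defn}
Let $\pi$ be a permutation of $\{0,\ldots,w-1\}$ without fixed points. The image $X_\pi\subset B$ contains, for every $u$, the row $\{(x,2u,0)\}_x$, the column $\{(2u,y,2)\}_y$ and the pixels $(2u,2u,1)$ and $(2\pi(u),2u,1)$. For a divisor $a\geq2$ of $w$, let $\nu_a$ be the law of $X_\pi$ when $\pi$ is uniform among permutations whose cycles all have length $a$.
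\end{defn}

Row $u$ is joined to columns $u$ and $\pi(u)$, so the components of $X_\pi$ correspond to the cycles of $\pi$. The only informative queries ask whether $\pi(u)=v$ for some $u\neq v$. For a set $E$ of such pairs $(u,v)$, let $m_a(E)$ be the probability under $\nu_a$ that all the answers are positive.

\begin{lem}\label{lem:moments}
Let $|E|=s$ and $a\geq\log_2w$. Then $m_a(E)\leq(2e^2/w)^s$. If $s<a$, then $m_a(E)=m_w(E)$.
\end{lem}

\begin{proof}
Regard $E$ as a directed graph on the $r\leq2s$ vertices that it touches, and let $C_a$ be the disjoint union of $w/a$ directed cycles of length $a$. Since $\pi$ is a uniform relabelling of $C_a$,
\[
m_a(E)=\inj(E,C_a)/(w)_r,
\]
where $\inj$ counts injective homomorphisms. This vanishes unless $E$ is a disjoint union of $r-s$ directed paths and at most $s/a$ directed cycles. In that case the numerator is at most $w^{r-s+s/a}\leq2^sw^{r-s}$. The bound follows from $(w)_r\geq(w/e)^r$.

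By M\"obius inversion over partitions of the vertices (see \cite[Chapter 5]{Lov}), $\inj(E,C_a)$ is a linear combination of the numbers of homomorphisms from quotients of $E$ to $C_a$, with coefficients independent of $a$. Consider a connected component of such a quotient. It has $w$ homomorphisms to $C_a$ if, along each of its undirected cycles, the numbers of forward and backward arcs agree modulo $a$. Otherwise it has none. If $s<a$, these numbers agree modulo $a$ only when they are equal. The count is then the same for $C_a$ and $C_w$.
\end{proof}

\begin{thm}\label{thm:space}
Let $d\geq3$, let $\epsilon$ be sufficiently small and let $n\geq1/\epsilon$. Every $\epsilon$-tester makes $\Omega(\epsilon^{-1}\log\epsilon^{-1})$ queries.
\end{thm}

\begin{proof}
Take the largest $w$ with $12w^2\leq\epsilon^{-1/4}$. Let $\mu=\nu_w$, and let the $\mu_i$ be the distributions $\nu_a$ for the powers of two $\sqrt w\leq a\leq w/2$, with $L=aw/256$. There are $\Omega(\log\epsilon^{-1})$ scales. Conditions (1) and (2) of Definition \ref{defn:family} hold with an absolute constant $c$, since $w/a\geq1+w/(2a)$.

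For (3) we may assume that the tree makes exactly $L$ distinct informative queries on every branch. A leaf is determined by its sequence of answers. Its indicator is a product of $L$ factors $\xi$ or $1-\xi$, where each $\xi$ is the indicator of an event $\pi(u)=v$. Expanding these products for all leaves produces
\[
\sum_r\binom Lr\binom{L-r}{s-r}=2^s\binom Ls
\]
monomials of degree $s$, each with coefficient $\pm1$. By Lemma \ref{lem:moments}, every set $A$ of leaves satisfies
\[
|\nu_a(A)-\nu_w(A)|\leq\sum_{s\geq a}2^s\binom Ls\Big(\frac{2e^2}w\Big)^s\leq\sum_{s\geq a}\Big(\frac{4e^3L}{aw}\Big)^s\leq2^{1-a}\leq\frac1{|B|}.
\]
Proposition \ref{prop:box} completes the proof.
\end{proof}

\section{Hiding components in the plane using switchbacks}\label{sec:plane}

From now on $d=2$. By condition (2) of Definition \ref{defn:family}, every scale must make use of a constant fraction of the box, so we cannot give each scale its own area. Instead we nest the scales. We need a plane piece such that
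\begin{enumerate}
\item in one state it contains many components, and in another it consists of a bundle of $k$ parallel paths;
\item the two states are hard to tell apart;
\item in the second state almost every edge can be used to reconnect the paths of the bundle.
\end{enumerate}
To achieve this we
\begin{itemize}
\item let parallel strands run between two walls of U-turns, so that they close into cycles when the walls are aligned and form one long bundle when the walls are offset by $k$;
\item make the offset depend on about $k^2$ unit shifts at unknown positions;
\item place any reconnection needed by a coarser scale at a random position along the bundle.
\end{itemize}
Each scale wastes an $O(1/k)$ fraction of the edges, so we can afford $k$ scales. We work with plane graphs first and draw them as images afterwards.

Fix a large even integer $k$ and set
\[
a=k^2,\qquad N=2k^3,\qquad\lambda=(N-2k^2)N/k.
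\]

\subsection{Tiles and switchbacks}

\begin{defn}
A \emph{network} is a loopless plane multigraph whose edges are \emph{fixed} or \emph{variable}. Fixed edges are always open. Each variable edge is either open or closed by default, and \emph{flipping} it reverses its state. For a set $F$ of variable edges, let $\kappa(F)$ be the number of components of the spanning subgraph of open edges after $F$ is flipped.

A \emph{tile} has \emph{terminals} $u_1,\ldots,u_k,v_k,\ldots,v_1$, in this cyclic order on the boundary of a disc, and $2k-1$ variable edges inside the disc. The edges $u_jv_j$ are open by default and the edges $u_jv_{j+1}$ are closed by default. The disc meets the rest of the network only at the terminals.
\end{defn}

\begin{defn}\label{defn:switchback}
The \emph{switchback} is the network with vertices $(t,y)$ for $0\leq t\leq N$ and $0\leq y\leq N+a+k$, and with the following edges. For $1\leq t\leq N$, \emph{step} $t$ consists of the variable edges $(t-1,y)(t,y)$, open by default, and $(t-1,y)(t,y+1)$, closed by default. Write $p_y=(0,y)$ and $q_y=(N,y+a)$. The fixed edges are
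\begin{enumerate}
\item the U-turns $p_{2kg+j}\,p_{2kg+1-j}$ for $1\leq j\leq k$ and $0<g<N/(2k)$;
\item the U-turns $q_{2kg+j}\,q_{2kg+1-j}$ for $1\leq j\leq k$ and $0\leq g\leq N/(2k)$;
\item a path along the row $y=0$, the edge $p_0p_1$, and the path $p_Np_{N+1}\cdots p_{N+a+k}$.
\end{enumerate}
Its \emph{terminals} are $u_j=p_j$ and $v_j=p_{N+1-j}$, for $1\leq j\leq k$.
\end{defn}

We draw the U-turns as nested arcs outside the rectangle. The drawing is plane, and the terminals lie on the outer face in the same cyclic order as those of a tile. The switchback itself contains $N^2/k$ edge-disjoint tiles: for each step and each $0\leq g<N/k$, take the edges of that step between the rows $gk+1,\ldots,gk+k$.

To \emph{raise} a step is to flip all of its edges. Suppose that exactly $a+\sigma$ steps are raised, where the \emph{offset} $\sigma$ belongs to $\{-k,0,k\}$. For $1\leq y\leq N$ the open variable edges contain a path from $p_y$ to $q_{y+\sigma}$, which we call \emph{strand} $y$. A \emph{slot} is given by an unraised step and an index $0\leq g<N/k$. It consists of the $k$ edges of the strands $gk+1,\ldots,gk+k$ in that step and the $k-1$ closed edges between them. Distinct slots are disjoint, and there are at least $\lambda$ of them.

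\begin{lem}\label{lem:switchback}
If $\sigma=0$, the switchback has at least $k^3-k$ components containing no terminal.

If $\sigma=\pm k$, then for each slot there is a bijection $\phi$ from the edges of a tile to the edges of the slot with the following property. For any set $F$ of edges of the tile, after $\phi(F)$ is flipped every vertex of the switchback is joined to a terminal, and two terminals are joined if and only if they are joined in the tile after $F$ is flipped.
\end{lem}

\begin{proof}
If $\sigma=0$, the strands $2kg+j$ and $2kg+1-j$ form a cycle for every $1\leq j\leq k$ and $0<g<N/(2k)$. Each of these cycles is a component.

Let $\sigma=\pm k$. The U-turns on the right now join the strands $2kg+j$ and $2kg+2k+1-j$, for $0\leq g<N/(2k)$. One group of them is left over. It lies entirely below strand $1$ if $\sigma=k$, and entirely above strand $N$ if $\sigma=-k$. Hence the strands form $k$ disjoint paths $P_1,\ldots,P_k$, where $P_j$ runs from $u_j$ to $v_j$ through the strands
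\[
j,\quad2k+1-j,\quad2k+j,\quad4k+1-j,\quad\ldots,\quad N+1-j,
\]
alternately rightwards and leftwards. Following open edges leftwards from a vertex below strand $1$ leads to the row $y=0$. From a vertex above strand $N$ it leads to some $p_y$ with $y>N$. The vertices below the strands are therefore attached to the paths at $u_1$ only, and those above at $v_1$ only.

A slot contains one edge $u_j'v_j'$ of each $P_j$, where $u_j'$ is the end nearer to $u_j$ along $P_j$. If its index $g$ is even, the paths run rightwards with $P_{j+1}$ directly above $P_j$. If $g$ is odd, they run leftwards with $P_{j+1}$ directly below $P_j$. In both cases the closed edges of the slot are $u_j'v_{j+1}'$. Without the edges of the slot there are exactly $2k$ components, each containing one terminal and its primed counterpart. So $\phi(u_jv_l)=u_j'v_l'$ has the required property.
\end{proof}

\subsection{Building the image}

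\begin{defn}
Let $H_1$ be a switchback together with a fixed path through its terminals. Obtain $H_{i+1}$ from $H_i$ by replacing every tile with a switchback on the same terminals, and every other variable edge with $\lambda$ copies of itself. The copies are placed in series if the edge is open by default, and in parallel otherwise. The switchbacks introduced in $H_i$ have \emph{depth} $i$, and the tiles of $H_i$ are their tiles.
\end{defn}

Each $H_i$ is a network. There are $(N^2/k)^{i-1}\geq\lambda^{i-1}$ switchbacks of depth $i$. The number of variable edges in a switchback is
\[
N(2N+2a+2k+1)\leq2N^2(1+1/k)\leq e^{3/k}\lambda(2k-1),
\]
so each replacement multiplies the number of variable edges by at most $e^{3/k}\lambda$. A switchback has only $O(N)$ fixed edges. Hence the total number $M$ of edges of $H_k$ satisfies
\begin{equation}\label{eqn:size}
M=\Theta(N^2\lambda^{k-1}).
\end{equation}

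\begin{lem}\label{lem:draw}
There are a box $B$ with $|B|=\Theta(M^2)$, an image in $B$ containing the origin, and disjoint sets of $M$ pixels, called \emph{gates}, one set for each variable edge of $H_k$, with the following property. If $F$ is a set of variable edges and we reverse the colour of one gate of each edge in $F$, the resulting image has $\kappa(F)$ components.
\end{lem}

\begin{proof}
Subdivide every edge once and apply Lemma \ref{lem:book}, using the column $x=0$ as the line. Represent the vertices by black segments of this column, separated by white pixels. Give each end of each subdivided edge its own row, a multiple of $4$, within the segment of its vertex. Order these rows as in the drawing, so that edges on the same side do not cross. Draw an edge with ends in rows $y<y'$ as two horizontal segments reaching $|x|=M+4+y'-y$, joined by a vertical one.

For each variable edge of $H_k$ choose one of its horizontal segments, say in row $y$ and on the side $x>0$. If the edge is open by default, its gates are the black pixels $(x,y)$ with $2\leq x\leq M+1$, and whitening any one of them cuts the edge. If it is closed by default, whiten $(M+3,y)$ and blacken $(M+4,y+1)$ and the pixels $(x,y+2)$ with $2\leq x\leq M+4$. Its gates are the white pixels $(x,y+1)$ with $2\leq x\leq M+1$, and blackening any one of them restores the edge. In every case both parts of a cut edge stay attached to their vertices.

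The picture fits in a square of side $\Theta(M)$. Finally, join a lower corner of the square to the lowest vertex by a black path beneath the rest of the picture, and translate this corner to the origin.
\end{proof}

Suppose that the switchbacks of depth $i+1$ have been given raised steps with offsets $\pm k$. To \emph{push down} a set $F$ of variable edges of $H_i$, we make the following independent uniform choices. For each tile meeting $F$ we choose a slot of the switchback that replaces it and apply $\phi$. For every other edge of $F$ we choose one of its $\lambda$ copies. To push down from $H_k$, we choose one gate of each edge.

Divide the steps of each switchback into $2a$ \emph{blocks} of $k$ consecutive steps.

\begin{defn}\label{defn:mu}
For $i=k,k-1,\ldots,1$, and independently for each switchback of depth $i$,
\begin{enumerate}
\item choose $\sigma\in\{-k,k\}$ uniformly and declare a uniform set of $a+\sigma$ blocks \emph{active};
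\item independently for each block $\beta$, active or not, choose a uniform step in $\beta$ and push its edges down repeatedly to obtain a set of gates $\Phi_\beta$;
\item raise the chosen steps of the active blocks.
\end{enumerate}
Let $D_i$ be the union of the $\Phi_\beta$ over the active blocks of depth $i$. Let $\mu$ be the law of the image of Lemma \ref{lem:draw} with the gates in $D_1\cup\cdots\cup D_k$ reversed.

Define $\mu_i$ in the same way, except that $\sigma=0$ at depth $i$, the construction stops there, and only the gates in $D_i\cup\cdots\cup D_k$ are reversed.
\end{defn}

\begin{lem}\label{lem:components}
An image drawn from $\mu$ is connected. An image drawn from $\mu_i$ has at least $1+\lambda^{i-1}(k^3-k)$ components.
\end{lem}

\begin{proof}
Let $F_j$ be the set of edges of $H_j$ that belong to a raised step of depth $j$, or are obtained by pushing down a raised step of smaller depth. We claim that every edge of $F_j$ comes from just one raised step, and that the edges of $F_j$ in any one tile all come from the same raised step. This holds at the first depth that has raised steps. If it holds for $j$, then each switchback of depth $j+1$ receives edges in at most one slot. That slot lies in an unraised step, and each tile lies in a single step. So the claim holds for $j+1$.

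It follows that $F_{j+1}$ consists of the raised steps of depth $j+1$ together with a push down of $F_j$. By Lemma \ref{lem:switchback}, $\kappa(F_{j+1})=\kappa(F_j)$ whenever the offsets of depth $j+1$ are $\pm k$. The same lemma gives $\kappa(F_1)=1$ under $\mu$, and $\kappa(F_i)\geq1+\lambda^{i-1}(k^3-k)$ under $\mu_i$. Now apply Lemma \ref{lem:draw} to $F_k$.
\end{proof}

\subsection{Comparing the distributions}

The \emph{territory} of a block is the set of gates that arise from its edges through all later replacements. It contains $\Phi_\beta$ and is not random. Distinct blocks of the same depth have disjoint territories. Set
\[
\delta_i=\frac1{k\lambda^{k-i}M},\qquad L_i=\frac a{8\delta_i}=\frac{k^3\lambda^{k-i}M}8.
\]

\begin{obs}\label{obs:spread}
Condition on all choices at depths greater than $i$. The sets $\Phi_\beta$ of depth $i$ are independent of each other and of which blocks of depth $i$ are active. Each contains any given gate with probability at most $\delta_i$.
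\end{obs}

\begin{proof}
Independence holds by construction. An edge of $H_i$ lies in the chosen step of $\beta$ with probability at most $1/k$. Given the raised steps of depth $j+1$, an edge of $H_{j+1}$ can be obtained from at most one edge of $H_j$, through one of at least $\lambda$ equally likely choices. The choice of a gate contributes the last factor $1/M$.
\end{proof}

When the offset is $\sigma$, the probability that $s$ given blocks of a switchback are active and $r$ other given blocks are inactive is
\[
f_\sigma(s,r)=\frac{(a+\sigma)_s\,(a-\sigma)_r}{(2a)_{s+r}}.
\]
The next inequality is our reason for taking $a=k^2$ and for allowing both signs.

\begin{lem}\label{lem:urn}
If $s+r\leq2a$, then $\frac12\big(f_k(s,r)+f_{-k}(s,r)\big)\geq(1-4r/a)f_0(s,r)$.
\end{lem}

\begin{proof}
We may assume that $r<a/4$ and $f_0(s,r)>0$. With $t=\min\{s,r\}$ and $h=|s-r|$,
\[
\frac{f_k(s,r)+f_{-k}(s,r)}{2f_0(s,r)}=\prod_{j=0}^{t-1}\Big(1-\frac{k^2}{(a-j)^2}\Big)\cdot\frac{(a-t+k)_h+(a-t-k)_h}{2\,(a-t)_h}.
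\]
The last fraction is at least $1$, because $a-t\geq k$ and $x\mapsto(x)_h$ is convex on the non-negative integers. Each of the $t\leq r$ factors in the product is at least $1-4/a$.
\end{proof}

\begin{prop}\label{prop:dominate}
Let $Z$ be a set of at most $L_i$ gates. Every colouring of $Z$ is at most $4$ times as likely under $\mu_i$ as under $\mu$.
\end{prop}

\begin{proof}
Under $\mu$, condition on the choices at depths $i,\ldots,k$. By Observation \ref{obs:spread}, the probability that $D_1\cup\cdots\cup D_{i-1}$ meets $Z$ is at most
\[
L_i\sum_{j<i}\delta_j\leq\frac{2L_i\delta_i}\lambda=\frac a{4\lambda}\leq\frac12.
\]
The choices at depths greater than $i$ have the same law under $\mu$ and $\mu_i$. It therefore suffices to condition on them and to prove that, for every $Y\subset Z$,
\begin{equation}\label{eqn:one_depth}
\Pr\nolimits_\mu[D_i\cap Z=Y]\geq\tfrac12\Pr\nolimits_{\mu_i}[D_i\cap Z=Y].
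\end{equation}
We may assume that $Y$ lies in the territories of depth $i$. Both probabilities are then products over the switchbacks of depth $i$.

Fix such a switchback $W$, and let $Z_W$ be the part of $Z$ in the territories of its blocks. Suppose that $s$ of these territories meet $Y$. The corresponding blocks must be active, and their sets $\Phi_\beta$ must have prescribed intersections with $Z$. The second requirement has a probability $\gamma$ that does not depend on $\sigma$. Each remaining block must be inactive if its set $\Phi_\beta$ meets $Z$. Let $\zeta$ be the number of remaining blocks whose set meets $Z$. By Observation \ref{obs:spread}, $\zeta$ is independent of the set of active blocks and $\EE\zeta\leq\delta_i|Z_W|$. The factor of $W$ is thus
\[
\gamma\,\EE f_0(s,\zeta)\ \text{ under }\mu_i,\qquad\tfrac12\gamma\,\EE\big[f_k(s,\zeta)+f_{-k}(s,\zeta)\big]\ \text{ under }\mu.
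\]
Since $f_0(s,r)$ is non-increasing in $r$, we have $\EE[\zeta f_0(s,\zeta)]\leq\EE\zeta\cdot\EE f_0(s,\zeta)$. By Lemma \ref{lem:urn}, the second factor is at least $1-4\delta_i|Z_W|/a$ times the first. Finally,
\[
\prod_W\big(1-4\delta_i|Z_W|/a\big)\geq1-4\delta_iL_i/a=\tfrac12,
\]
which proves \eqref{eqn:one_depth}.
\end{proof}

\begin{thm}\label{thm:plane}
Let $d=2$, let $\epsilon$ be sufficiently small and let $n\geq1/\epsilon$. Every $\epsilon$-tester makes $\Omega(\epsilon^{-1}\log\epsilon^{-1}/\log\log\epsilon^{-1})$ queries.
\end{thm}

\begin{proof}
We check that $\mu,\mu_1,\ldots,\mu_k$ form a $c$-family with $k$ scales, for an absolute constant $c$. The $L_i$ are integers with consecutive ratios $\lambda\geq2$, and they are smaller than the number of gates. By \eqref{eqn:size} and Lemma \ref{lem:draw},
\[
L_i\cdot\lambda^{i-1}(k^3-k)=\Omega(N^2\lambda^{k-1}M)=\Omega(M^2)=\Omega(|B|).
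\]
So Lemma \ref{lem:components} gives conditions (1) and (2) of Definition \ref{defn:family}. A leaf of a decision tree of depth at most $L_i$ prescribes the colours of at most $L_i$ gates, and all other pixels are deterministic. Proposition \ref{prop:dominate} therefore gives (3).

Since $\lambda\leq4k^5$, we have $|B|=k^{O(k)}$. We can thus choose $k=\Theta(\log\epsilon^{-1}/\log\log\epsilon^{-1})$ with $|B|\leq\epsilon^{-1/4}$, and Proposition \ref{prop:box} applies.
\end{proof}

\subsection{Final remarks}

Theorems \ref{thm:upper} and \ref{thm:space} settle the problem for every fixed $d\geq3$, and show that two-sided error saves at most a constant factor there. In the plane, Theorems \ref{thm:upper} and \ref{thm:plane} determine the power of $1/\epsilon$ and the power of the logarithm, but they leave a factor of $\log\log\epsilon^{-1}$ that we have not removed. It arises because a switchback that wastes only an $O(1/k)$ fraction of its edges separates consecutive scales by a power of $k$.

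\begin{thebibliography}{99}

\bibitem{BMR} P.~Berman, M.~Murzabulatov and S.~Raskhodnikova. The power and limitations of uniform samples in testing properties of figures. \emph{Algorithmica}, 81, 2019.

\bibitem{BMRR} P.~Berman, M.~Murzabulatov, S.~Raskhodnikova and D.-F.~Ristache. Testing connectedness of images. In \emph{RANDOM}, 2023. Full version: arXiv:2312.03681.

\bibitem{BRY} P.~Berman, S.~Raskhodnikova and G.~Yaroslavtsev. $L_p$-testing. In \emph{STOC}, 2014.

\bibitem{BIVW} A.~Bogdanov, Y.~Ishai, E.~Viola and C.~Williamson. Bounded indistinguishability and the complexity of recovering secrets. In \emph{CRYPTO}, 2016.

\bibitem{CRT} B.~Chazelle, R.~Rubinfeld and L.~Trevisan. Approximating the minimum spanning tree weight in sublinear time. \emph{SIAM J. Comput.}, 34, 2005.

\bibitem{CS} A.~Czumaj and C.~Sohler. Estimating the weight of metric minimum spanning trees in sublinear time. \emph{SIAM J. Comput.}, 39, 2009.

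\bibitem{FOP} H.~de Fraysseix, P.~Ossona de Mendez and J.~Pach. A left-first search algorithm for planar graphs. \emph{Discrete Comput. Geom.}, 13, 1995.

\bibitem{GS} A.~L.~Garcia-Pulido and K.~P.~Samardzhiev. Geometric reconstructions of density based clusterings. arXiv:2203.08020, 2022.

\bibitem{GGR} O.~Goldreich, S.~Goldwasser and D.~Ron. Property testing and its connection to learning and approximation. \emph{J. ACM}, 45, 1998.

\bibitem{GR} O.~Goldreich and D.~Ron. Property testing in bounded degree graphs. \emph{Algorithmica}, 32, 2002.

\bibitem{Lov} L.~Lov\'asz. \emph{Large Networks and Graph Limits}. American Mathematical Society, 2012.

\bibitem{PPRV} D.~Palit, R.~K.~S.~Pallavoor, S.~Raskhodnikova and N.~Varma. Testing connectedness and edge connectedness. arXiv:2610.21299, 2026.

\bibitem{Ras} S.~Raskhodnikova. Approximate testing of visual properties. In \emph{RANDOM}, 2003.

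\bibitem{Timar} \'A.~Tim\'ar. Boundary-connectivity via graph theory. \emph{Proc. Amer. Math. Soc.}, 141, 2013. arXiv:0711.1713.

\end{thebibliography}

\end{document}
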